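\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Di}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Failure Probabilities and a Sub-Gaussian Minimal Contrast
Estimator for the Linear Fractional Stable Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
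\maketitle

\begin{abstract}
\noindent We determine how often the minimal contrast estimator for
the linear fractional stable motion fails. For $n$ increments of a
fixed order $k$ and $H\neq1/\alpha$, the failure probability has exact
order $n^{-\alpha(k-H)}$, in the normal as well as in the stable
regime. The underlying empirical characteristic function has an
infinite hierarchy of polynomial large deviations, for which we find
the exact asymptotics. Letting $k$ grow with $n$ helps only up to a
point: for the best choice of $k$, minus the logarithm of the failure
probability is of order $n^{2/3}(\log n)^{1/3}$. We then show that
this barrier is due to the method and not to the model. A correction
of the empirical characteristic function, negligible at the scale of
the central limit theorem, gives an estimator of $(\sigma,\alpha,H)$
whose error exceeds $\eps$ with probability at most $Ce^{-cn\eps^2}$,
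for all $n$ and $\eps$. This is optimal up to the constants.

\bigskip
\noindent\textit{Keywords:} linear fractional stable motion, empirical
characteristic function, large deviations, higher order increments,
sub-Gaussian estimators.

\bigskip
\noindent\textit{AMS 2020 subject classifications:} Primary 60G22,
60F10, 62F12; secondary 60E07, 60E15, 62F35.
\end{abstract}

\section{Introduction}

Self-similar processes with stationary increments are standard models
for data whose dependence extends over many time scales. When the data
are also heavy tailed, the usual substitute for fractional Brownian
motion is the \textit{linear fractional stable motion} (lfsm)
\begin{equation*}
X_t=\int_\R\bigl\{(t-s)_+^{H-1/\alpha}-(-s)_+^{H-1/\alpha}\bigr\}\Di L_s .
\end{equation*}
Here $H\in(0,1)$, the driver $L$ is a symmetric $\alpha$-stable L\'evy
process with $\alpha\in(0,2)$ and scale $\sigma>0$, and every power of
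$x_+$ is read as $0$ for $x\le0$.

The weak limit theory for functionals of the $k$th order increments of
$X$ is well developed, see \cite{PT,BLP,BHP}. For bounded even
functions the limit is normal or $\beta$-stable according to whether
$\beta=1+\alpha(k-H)$ is larger or smaller than $2$. Berry--Esseen
bounds are given in \cite{BPT}. On this basis Mazur, Otryakhin and
Podolskij \cite{MOP} estimated $\xi=(\sigma,\alpha,H)$ from power
variations and two values of the empirical characteristic function.
Ljungdahl and Podolskij \cite{LP} replaced the two values by a minimal
contrast over all frequencies. Extensions to other moving averages and
to mixed models appear in \cite{LP2,MP}.

The simulation study in \cite{LP} reports a quantity that these
results do not determine: the \textit{failure rate}, that is, the
frequency with which the procedure returns no admissible value. For
independent stable data the empirical characteristic function
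concentrates exponentially, see e.g.\ \cite{LK}. We ask how fast the
failure probability decays for the lfsm, and how small it can be made.

The answer has three parts. For fixed $k$ the decay is polynomial, of
order $n^{1-\beta}$, with no phase transition at $\beta=2$. More
generally, a deviation of the empirical characteristic function which
requires $m$ large jumps of $L$ has probability of order
$n^{-m(\beta-1)}$, and deviations that finitely many jumps cannot
approach are exponentially unlikely. Next, since $\beta$ increases
with $k$, it is tempting to let $k$ grow with $n$. We prove matching
upper and lower bounds for all $k$. They show that the best order is
$k\asymp(n/\log n)^{2/3}$ and that no order gives exponential decay.
Finally, we construct a corrected minimal contrast estimator with
sub-Gaussian tails at every sample size. The construction rests on a
one-sided effect: large jumps can pull the empirical characteristic
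function down, but they cannot push it up.

That one large innovation can govern a sum of bounded functions of a
moving average was discovered by Surgailis \cite{Sur}. The closest
work on tail probabilities that we know is that of Chen and Wu
\cite{CW}. They proved bounds with a polynomial term for empirical
processes of a fixed heavy tailed linear time series, and showed that
this term is sharp for the empirical distribution function. The
occurrence of a polynomial term is thus not new. To our knowledge the
hierarchy of exact asymptotics, the bounds for growing $k$ and the
removal of the polynomial term are. Large deviations of sums with
heavy tailed summands are treated in \cite{FR,MW}, and we take the
format of Theorem~\ref{thm:fixed}(i) from the results of
\cite{LRR,RBZ} on L\'evy processes. Sub-Gaussian estimators from
independent heavy tailed data were developed in \cite{Cat,DLLO}.
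Truncation and medians of block means do not help here, because our
summands are already bounded and a single jump can spoil all blocks.
We use instead a penalty on description length, an idea going back to
\cite{BC}.

Section~\ref{sec:not} fixes the notation and recalls the known weak
limits. The results are stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proofs}.

\section{Notation and recent results}\label{sec:not}

Throughout we write
\[
d=H-1/\alpha,\qquad a=k-d,\qquad \beta=\alpha a=1+\alpha(k-H).
\]
The increments of order $k$ at rate $r\in\{1,2\}$ are
\[
\Delta^r_{i,k}X=\sum_{j=0}^k(-1)^j\binom kjX_{i-rj}
=\int_\R h_{k,r}(i-s)\Di L_s,
\quad
h_{k,r}(x)=\sum_{j=0}^k(-1)^j\binom kj(x-rj)_+^d .
\]
We label the observations so that exactly the increments
$\Delta^r=(\Delta^r_{i,k}X)_{1\le i\le n}$ are used, and put
$h_k=h_{k,1}$. With $q_k=\prod_{j=0}^{k-1}(d-j)$ we have
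\begin{equation}\label{eq:spline}
h_{k,r}(x)=q_k\int_{[0,r]^k}(x-v_1-\dots-v_k)^{-a}\Di v,\qquad x>rk .
\end{equation}
In particular $|h_k|$ is non-increasing on $(k,\infty)$. The
characteristic function of $\Delta^r_{i,k}X$ is
\[
\varphi^r_\xi(t)=\exp\bigl(-(r^H\rho t)^\alpha\bigr),\quad t\ge0,
\qquad\text{where }\rho=\sigma\|h_k\|_\alpha .
\]

Let $w>0$ be a weight function on $\R_+$ with
$\int_0^\infty(2+t)^2w(t)\Di t=1$. Up to an irrelevant factor this
covers the Gaussian weights used in \cite{LP}. Let $\cH$ be the
Hilbert space $\mathcal L^2(\R_+,w(t)\Di t)$, with norm $\|\cdot\|$.
For $x\in\R^n$ put
\[
\Phi_t(x)=\frac1n\sum_{i=1}^n\cos(tx_i),\qquad
|x|_*=\sum_{i=1}^n1\wedge|x_i|,
\]
and let $\Phi(x)\in\cH$ be the function $t\mapsto\Phi_t(x)$. Then
\begin{equation}\label{eq:lip}
n|\Phi_t(x)-\Phi_t(x')|\le(2+t)|x-x'|_*,\qquad
n\|\Phi(x)-\Phi(x')\|\le|x-x'|_* .
\end{equation}

Since $\rho$ grows exponentially in $k$, we compare different orders
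on their natural scale. We set
\[
g=g_k=h_k/\|h_k\|_\alpha,\qquad Y=\Delta^1/\rho,\qquad
\varphi_n=\Phi(Y),\qquad\varphi(t)=e^{-t^\alpha}.
\]
For fixed $k$ this only amounts to rescaling $w$. By \cite{MOP,LP},
the finite dimensional distributions of $\sqrt n(\varphi_n-\varphi)$
have normal limits if $\beta>2$, and those of
$n^{1-1/\beta}(\varphi_n-\varphi)$ have $\beta$-stable limits if
$\beta<2$. Our proofs do not use these results.

We now define the objects which describe the large deviations of
$\varphi_n$. The times and sizes $(s,y)$ of the jumps of $L/\sigma$
form a Poisson process $\Pi$ with intensity
$\mu(\mathrm ds,\mathrm dy)=\mathrm ds\,\nu(\mathrm dy)$, where $\nu$
is symmetric and $\nu(|y|>x)=c_\alpha x^{-\alpha}$. Let
$\cE=(-\infty,1)\times\R$. For $\bx=((s_j,y_j))_{j\le m}\in\cE^m$ put
\[
z_\bx(u)=\frac{q_k}{\|h_k\|_\alpha}\sum_{j=1}^my_j(u-s_j)_+^{-a},
\qquad
\Psi(\bx)(t)=\varphi(t)\int_0^1\cos(tz_\bx(u))\Di u .
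\]
Let $\Lambda_m$ be the image of $\mu^{\otimes m}/m!$ under
$\Psi:\cE^m\to\cH$, and let $\cK_m$ be the closure of $\Psi(\cE^m)$.
Thus $\{\varphi\}=\cK_0\subseteq\cK_1\subseteq\cdots$. Finally, let
$\cK$ be the closure in $\cH$ of the set of functions
$t\mapsto\varphi(t)\E[\cos(tZ)]$, where $Z$ is an arbitrary real
random variable.

\section{Main results}\label{sec:main}

A large jump $y$ of $L$ disturbs about $|y|^{1/a}$ consecutive
increments. It affects a positive fraction of the sample when $|y|$ is
of order $n^a$, and such a jump is present with probability of order
$n^{1-\beta}$. The first theorem shows that these jumps account for
all deviations which are not exponentially unlikely.

\begin{theorem}\label{thm:fixed}
Let $H\ne1/\alpha$ and fix $k\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Let $m\ge1$ and let $A\subseteq\cH$ be a Borel set at positive
distance from $\cK_{m-1}$. Then
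\[
\Lambda_m(A^\circ)\le\liminf_{n\to\infty}n^{m(\beta-1)}\p(\varphi_n\in A)
\le\limsup_{n\to\infty}n^{m(\beta-1)}\p(\varphi_n\in A)
\le\Lambda_m(\bar A)<\infty,
\]
and $\Lambda_m(A^\circ)>0$ whenever $A^\circ$ meets $\cK_m$.
\item For each $\eps>0$ there are $c,C>0$ such that
$\p(\dist(\varphi_n,\cK)>\eps)\le Ce^{-cn}$ for all $n$.
\item The set $\cK$ is the closure of $\bigcup_m\cK_m$, and
$\cK_m\ne\cK$ for every $m$.
\end{enumerate}
\end{theorem}

Hence the probability of a small ball in $\cH$ is at least a negative
power of $n$ if its centre lies in $\cK$, and is exponentially small
otherwise. By (iii), infinitely many of the exponents $m(\beta-1)$
occur.

We turn to the estimator of \cite{LP}. Its contrast depends on
$(\sigma,H)$ only through $\rho$. The preliminary estimate of $H$
serves to convert an estimate of $\rho$ into one of $\sigma$, so we
work directly with the scale and the stability index. Put
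$\varphi_\theta(t)=\exp(-(\theta_1t)^{\theta_2})$, and let $\Theta$ be
an open neighbourhood of the true value $(1,\alpha)$ with compact
closure in $(0,\infty)^2$. We say that the estimator \textit{fails} if
$\theta\mapsto\|\varphi_n-\varphi_\theta\|$ has no minimiser in
$\Theta$, and write $p_{n,k}$ for the probability of this event. This
is the mathematical counterpart of a numerical search leaving the
admissible region. Let
$\eps_0=\frac13\min_{\theta\in\partial\Theta}\|\varphi_\theta-\varphi\|$.

\begin{theorem}\label{thm:allk}
Let $H\ne1/\alpha$ and $0<\eps\le\eps_0$. There are $c,C>0$ such that
for all $n$ and all $1\le k\le n/2$,
\begin{equation}\label{eq:allk}
\Bigl(\frac{ck}n\Bigr)^{\alpha(k-H)}\vee e^{-Cn/\sqrt k}
\le p_{n,k}\le\p(\|\varphi_n-\varphi\|>\eps)
\le\Bigl(\frac{Ck}n\Bigr)^{\alpha(k-H)}+e^{-cn/\sqrt k}.
\end{equation}
In particular, as $n\to\infty$:
\begin{enumerate}[label=(\roman*)]
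\item $p_{n,k}\asymp n^{1-\beta}$ for fixed $k$;
\item $-\log p_{n,k}\sim\alpha(k-H)\log(n/k)$ if
$k=o((n/\log n)^{2/3})$;
\item $-\log\min_{k\le n/2}p_{n,k}\asymp n^{2/3}(\log n)^{1/3}$, and
this order is attained for $k\asymp(n/\log n)^{2/3}$.
\end{enumerate}
\end{theorem}

Any minimiser $\theta_n$ satisfies
$\|\varphi_{\theta_n}-\varphi\|\le2\|\varphi_n-\varphi\|$, so the upper
bound also covers estimation errors of a fixed size. The two terms in
\eqref{eq:allk} have different causes. The first comes from one huge
jump. The second arises because $g_k$ is concentrated on a window of
width $\sqrt k$, so that about $n/\sqrt k$ moderate jumps can distort
the whole sample.

To go beyond this barrier we subtract the traces of large jumps from
the data. We need not identify these jumps. Subtracting a wrong
configuration cannot raise the empirical characteristic function much
above its target, so we may maximise over all configurations, provided
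that we pay for their complexity.

Let $\Xi\subset(0,\infty)\times(0,2)\times(0,1)$ be compact, and fix
$k$ with $k>H+1/\alpha$ on $\Xi$. The case $H=1/\alpha$ is now
allowed. Let $\cD$ be the smallest interval containing the values of
$d$ on $\Xi$, and write $h^d_{k,r}$ to display the dependence on $d$.
A \textit{configuration} is a list $\bx=((s_j,y_j,d_j))_{j\le N}$ of
$N\in\{0,\dots,n\}$ points of $\R^2\times\cD$. Its trace and its cost
are
\[
z^r(\bx)=\Bigl(\sum_{j=1}^Ny_jh^{d_j}_{k,r}(i-s_j)\Bigr)_{1\le i\le n},
\qquad
\kappa(\bx)=N\log\frac{en}N+\sum_{j=1}^N\log(1+|y_j|),
\]
both being zero for $N=0$. For a constant $K>0$ define
\begin{gather}
\tilde\varphi^r_n(t)=\sup_\bx\Bigl\{\Phi_t\bigl(\Delta^r-z^r(\bx)\bigr)
-K(2+t)\sqrt{\kappa(\bx)/n}\Bigr\},\label{eq:corrected}\\
\tilde\xi_n\in\argmin_{\xi'\in\Xi}\ \sum_{r=1}^2
\|\tilde\varphi^r_n-\varphi^r_{\xi'}\|^2 .\notag
\end{gather}
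The supremum lies in $[-1,1]$ and is lower semicontinuous in
$(t,\Delta^r)$, hence measurable. We take a measurable minimiser. No
unknown parameter enters the construction. The rate $r=2$ takes over
the role of the power variations in \cite{LP}, which have heavy tails
of their own.

\begin{theorem}\label{thm:subg}
There is $K_0=K_0(\Xi,k)$ such that the following holds for each
$K\ge K_0$.
\begin{enumerate}[label=(\roman*)]
\item There are $c,C>0$ such that for all $n\ge1$ and $\eps>0$,
\[
\sup_{\xi\in\Xi}\p_\xi(|\tilde\xi_n-\xi|\ge\eps)\le Ce^{-cn\eps^2}.
\]
\item For $\xi\in\Xi$ and $r=1,2$ we have
$\sqrt n\,\|\tilde\varphi^r_n-\Phi(\Delta^r)\|\to0$ in probability.
\item Let $\xi=(\sigma,\alpha,H)$ and $\xi'=(\sigma+2\eps,\alpha,H)$.
Every estimator $\hat\xi$ based on $n+2k$ observations of $X$
satisfies
\[
\p_\xi(|\hat\xi-\xi|\ge\eps)\vee\p_{\xi'}(|\hat\xi-\xi'|\ge\eps)
\ge\tfrac14\exp\bigl(-4(n+2k)\eps^2/\sigma^2\bigr).
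\]
\end{enumerate}
\end{theorem}

By (i), balls of radius $\sqrt{\log(C/\delta)/(cn)}$ around
$\tilde\xi_n$ are confidence regions of level $1-\delta$ for every $n$
and $\delta$. By (iii), the exponent $n\eps^2$ cannot be improved for
small $\eps$ when $\Xi$ has interior points. We have not tried to make
the constants explicit. The problem \eqref{eq:corrected} is not
convex, and we leave its efficient computation open.

\section{Proofs}\label{sec:proofs}

The letters $c,C$ stand for positive constants whose values may
change. They never depend on $n$. We put
\[
\tau(x)=\int_x^\infty|g(u)|^\alpha\Di u,\qquad
\omega(x)=1+(x-\lfloor x\rfloor)_+^d .
\]
The function $\omega$ has period $1$, and
$\int_0^1\omega^\alpha<\infty$ because $\alpha d>-1$.

\subsection{A deviation inequality}

Let $f\in\mathcal L^\alpha(\R)$ and
$U_i=\sigma^{-1}\int f(i-s)\Di L_s$ for $1\le i\le n$. Each $U_i$ has
characteristic function $\varphi_f(t)=\exp(-(\|f\|_\alpha t)^\alpha)$.
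A jump $(s,y)$ contributes the vector $J(s,y)=(yf(i-s))_{i\le n}$ to
$U$. We call
\[
\ell(s,y)=|J(s,y)|_*\le n
\]
its \textit{influence}. For $b\in(0,\infty]$ the set $\{\ell>b\}$ has
finite $\mu$-measure and is symmetric in $y$. Let $Z^b$ be the sum of
$J$ over the atoms of $\Pi$ in this set, and let $U^b=U-Z^b$. Then
$U^b$ is symmetric and independent of these atoms. Put
\[
B=\int_{\{\ell>b\}}\ell\Di\mu,\qquad
V(\lambda)=\int_{\{\ell\le b\}}\ell^2e^{\lambda\ell}\Di\mu .
\]
The exponential moment bound behind the next lemma is a version of the
inequalities of Wu \cite{Wu} and Houdr\'e \cite{Hou}. We include its
short proof.

\begin{lemma}\label{lem:dev}
Let $z\in\R^n$ and $R=\Phi(U^b+z)-\varphi_f\Phi(z)$. For $t\ge0$ and
$\lambda,x>0$ we have $\var(nR(t))\le(2+t)^2V(0)$ and
\begin{align*}
\p\bigl(n|R(t)|>(2+t)(B+x)\bigr)&\le2e^{-\lambda x+\lambda^2V(\lambda)},\\
\p\bigl(n\|R\|>B+\sqrt{V(0)}+x\bigr)&\le e^{-\lambda x+\lambda^2V(\lambda)}.
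\end{align*}
\end{lemma}

\begin{proof}
Let $F:\R^n\to\R$ satisfy $|F(v)-F(v')|\le|v-v'|_*$, so that $F$ is
bounded and continuous. We claim that
\begin{equation}\label{eq:mgf}
\log\E\exp\bigl(\lambda(F(U^b)-\E F(U^b))\bigr)\le\tfrac12\lambda^2V(\lambda).
\end{equation}
For $0<b'<b$ let $(N_u)_{u\in[0,1]}$ be the compound Poisson process
whose L\'evy measure is the image under $J$ of $\mu$ restricted to
$\{b'<\ell\le b\}$. Put $F_u(v)=\E F(v+N_{1-u})$ and
$G(u)=\E e^{\lambda F_u(N_u)}$. The difference
$D=F_u(N_u+J)-F_u(N_u)$ satisfies $|D|\le\ell$. Kolmogorov's equations
give
\[
G'(u)=\E\Bigl[e^{\lambda F_u(N_u)}\int_{\{b'<\ell\le b\}}
(e^{\lambda D}-1-\lambda D)\Di\mu\Bigr]
\le\tfrac12\lambda^2V(\lambda)G(u).
\]
This proves \eqref{eq:mgf} with $N_1$ in place of $U^b$. By symmetry
$N_1$ converges in law to $U^b$ as $b'\to0$, and \eqref{eq:mgf}
follows. Letting $\lambda\to0$ we also get $\var F(U^b)\le V(0)$.

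By \eqref{eq:lip} these bounds apply to $\pm nR(t)/(2+t)$ and to
$n\|R\|$. It remains to estimate the means. We have
$\E\cos(t(U^b_i+z_i))=\E[\cos(tU_i^b)]\cos(tz_i)$ and
\[
0\le\E\cos(tU^b_i)-\varphi_f(t)
\le\int_{\{\ell>b\}}\bigl(1-\cos(tyf(i-s))\bigr)\Di\mu .
\]
Hence $n|\E R(t)|\le(2+t)B$. Together with the variance bound this
gives $n\E\|R\|\le B+\sqrt{V(0)}$. Markov's inequality completes the
proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

Here $k$ is fixed and $f=g$, so that $U=Y$. For $\bx\in\cE^m$ let
$z^n_\bx=\sum_jJ(ns_j,n^ay_j)\in\R^n$. It is essential that the
following approximation is uniform, including over huge jumps that
nearly cancel.

\begin{lemma}\label{lem:unif}
For each $m$ we have
$\sup_{\bx\in\cE^m}\|\varphi\Phi(z^n_\bx)-\Psi(\bx)\|\to0$ as
$n\to\infty$.
\end{lemma}

\begin{proof}
On an interval containing no $s_j$, the derivative $z'_\bx$ is a
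multiple of the Laplace transform of $v^a\sum y_je^{vs_j}$, where the
sum runs over the $s_j$ to the left of the interval. By the rule of
signs for exponential sums and Laplace transforms
\cite[Part~V, Chapter~1]{PS}, $z_\bx'$ vanishes identically there or
has at most $m-1$ zeros. So each level set
$\{u\in[0,1]:z_\bx(u)\le x\}$ is a union of at most $C_m$ intervals.

Consider the intervals $[(i-k)/n,i/n]$ for $i\le n$. All but $C_{m,k}$
of them lie in $[0,1]$ and contain neither an $s_j$ nor a boundary
point of the level set. For such $i$, formula \eqref{eq:spline} shows
that the $i$th coordinate of $z^n_\bx$ is a weighted average of
$z_\bx$ over this interval. Let $\chi$ be the empirical law of the
coordinates of $z^n_\bx$ minus the law of $z_\bx$ under Lebesgue
measure on $[0,1]$. It follows that
$\sup_x|\chi((-\infty,x])|\le C/n$, uniformly in $\bx$. Integration by
parts now gives
\[
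\int_\R|\hat\chi(t)|^2e^{-t^2/2}\Di t
=\sqrt{2\pi}\iint e^{-(x-x')^2/2}\chi(\mathrm dx)\chi(\mathrm dx')\le C/n .
\]
For any $M$, the square of the norm in the lemma is therefore at most
$CM/n+4\int w(t)\mathbf 1_{\{w(t)>Me^{-t^2/2}\}}\Di t$. Let
$n\to\infty$ and then $M\to\infty$.
\end{proof}

\paragraph{Proof of (i).}
We start with two estimates. Let $\delta>0$ and let $n$ be large. At
most $\delta n/2$ indices satisfy $0<i-s\le\delta n/3$. Thus
$\ell(s,y)>\delta n$ forces $|yg(i-s)|>\delta/2$ for some
$i\in\{1,\dots,n\}$ with $i-s>\delta n/3$. By \eqref{eq:spline} this
implies $|y|\ge c_\delta(n\vee|s|)^a$, whence
\begin{equation}\label{eq:big}
\mu(\ell>\delta n)\le C_\delta n^{1-\beta}.
\end{equation}
Next, $\int(1\wedge|yx|)^2\nu(\mathrm dy)=C|x|^\alpha$, and $g(i-s)=0$
for $s\ge i$. For $i\le j$ the Cauchy--Schwarz inequality gives
$\int(1\wedge|yg(i-s)|)(1\wedge|yg(j-s)|)\Di\mu\le C\tau(j-i)^{1/2}$.
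Since $\tau(x)\le C(1+x)^{1-\beta}$, we obtain
\[
\int\ell^2\Di\mu\le Cn^{2-\gamma},\qquad\gamma=\tfrac12\min(1,\beta-1).
\]
Let $\eta>0$. Condition on $Z^b$ and apply Lemma~\ref{lem:dev} with
$b=\delta n$, $z=Z^b$, $x=\eta n/2$ and
$\lambda=\gamma\log n/(2\delta n)$. Here $B+\sqrt{V(0)}=o(n)$ and
$\lambda^2V(\lambda)\to0$. For large $n$ we get
\begin{equation}\label{eq:small}
\p\bigl(\|\varphi_n-\varphi\Phi(Z^{\delta n})\|>\eta\bigr)
\le2n^{-\gamma\eta/(4\delta)}.
\end{equation}

Let $F$ be a bounded Lipschitz function on $\cH$ which vanishes within
distance $3\eps$ of $\cK_{m-1}$. Put
$D=\{\bx\in\cE^m:\dist(\Psi(\bx),\cK_{m-1})\ge\eps\}$. Take
$\eta<\eps$, and then $\delta<\eps/2$ with
$\gamma\eta/(4\delta)>m(\beta-1)$. After the rescaling
$(s,y)\mapsto(s/n,y/n^a)$, the atoms of $\Pi$ in $\{\ell>\delta n\}$
form a Poisson process with intensity $n^{1-\beta}\mu$ on a set
$\cE_n\subset\cE$. By \eqref{eq:big}, $\mu(\cE_n)\le C_\delta$.

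Deleting from $\bx\in\cE^m$ a point outside $\cE_n$ changes
$\Phi(z^n_\bx)$ by at most $\delta$. By Lemma~\ref{lem:unif} it
changes $\Psi(\bx)$ by less than $\eps$ when $n$ is large. Therefore
$D\subseteq\cE_n^m$ for large $n$, and in particular
$\mu^{\otimes m}(D)<\infty$.

Let $\bx$ now be the list of rescaled atoms, and $N$ its length. By
\eqref{eq:big}, \eqref{eq:small} and Lemma~\ref{lem:unif}, outside an
event of probability $o(n^{-m(\beta-1)})$ we have $N\le m$ and
$\|\varphi_n-\Psi(\bx)\|\le2\eta$. In that case $F(\varphi_n)$ and
$F(\Psi(\bx))$ both vanish unless $N=m$ and $\bx\in D$. Consequently
\[
\limsup_{n\to\infty}\Bigl|n^{m(\beta-1)}\E F(\varphi_n)-\int F\Di\Lambda_m\Bigr|
\le2\eta\operatorname{Lip}(F)\,\mu^{\otimes m}(D).
\]
As $\eta$ is arbitrary, the left side is zero. The inequalities in (i)
follow by taking $F=(1-j\dist(\cdot,A))_+$ and
$F=1\wedge j\dist(\cdot,A^c)$ and letting $j\to\infty$. The last
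assertion holds because $\Psi$ is continuous and $\mu^{\otimes m}$ has
full support.

\paragraph{Proof of (ii).}
Choose an integer $M$ such that $\varphi^{(M)}=\varphi^{1-\tau(M)}$
satisfies $\|\varphi^{(M)}-\varphi\|\le\eps/2$. Put
$Y'_i=\sigma^{-1}\int_{-\infty}^{i-M}g(i-s)\Di L_s$. Given the
increments of $L$ up to time $i-M$, the function
$t\mapsto\cos(tY_i)-\varphi^{(M)}(t)\cos(tY'_i)$ has mean zero. Along
each residue class of $i$ modulo $M$ these functions are thus
martingale differences in $\cH$, of norm at most $1$. A sum of at most
$n$ such differences has norm above $x$ with probability at most
$2e^{-x^2/(2n)}$, see \cite[Theorem~3.5]{Pin}. Hence
\[
\p\bigl(\|\varphi_n-\varphi^{(M)}\Phi(Y')\|>\eps/2\bigr)
\le2Me^{-n\eps^2/(8M^2)}.
\]
Since $\varphi\Phi(Y')\in\cK$, this proves (ii).

\paragraph{Proof of (iii).}
Clearly $\cK_m\subseteq\cK$. The closed span in $C[0,1]$ of the
functions $(u-s)^{-a}$, $s<0$, contains their derivatives in $s$,
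hence $(u+1)^{-a-j}$ for all $j\ge0$. By Weierstrass' theorem it
equals $C[0,1]$. The laws of continuous functions on $[0,1]$ are
weakly dense among all laws, and $q_k\ne0$. This gives the first
claim.

For the second, map $\bx\in\cE^m$ to the vector of Lebesgue measures
of the sets $\{u\in[0,1]:|z_\bx(u)|\le j\}$, $1\le j\le2m+1$. Each
coordinate is a sum of boundedly many interval lengths, so the map is
definable in the real exponential field. This structure is o-minimal
\cite{Wil}, and therefore the image of a definable map from a subset
of $\R^{2m}$ to $\R^{2m+1}$ is nowhere dense \cite[Chapter~4]{vdD}. We
can thus choose $Z\ge0$ with a continuous law such that
$(\p(Z\le j))_{j\le2m+1}$ is not in the closure of the image. If
$\Psi(\bx_l)\to\varphi\,\E\cos(\cdot\,Z)$ in $\cH$, then a subsequence
converges almost everywhere. This forces weak convergence of the laws
of $|z_{\bx_l}|$ to that of $Z$, a contradiction. \qed

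\subsection{The kernel for large $k$}

In this subsection and the next, $d\neq0$ and the constants do not
depend on $k$.

\begin{lemma}\label{lem:kernel}
For all $k\ge1$,
\begin{align}
|g_k(x)|&\le Ck^{-1/(2\alpha)}\omega(x)e^{-|x-k/2|/(3\sqrt k)},
&&0<x\le2k,\label{eq:bulk}\\
c^k(k/x)^a\le|g_k(x)|&\le Ce^{-k}(k/x)^a,&&x\ge2k.\label{eq:tail}
\end{align}
In particular $(ck/x)^{\beta-1}\le\tau(x)\le C(k/x)^{\beta-1}$ for
$x\ge2k$.
\end{lemma}

\begin{proof}
Stirling's formula gives
$|q_k|=|\Gamma(k-d)/\Gamma(-d)|\asymp k^{a-1/2}e^{-k}$. So by
\eqref{eq:spline},
\begin{equation}\label{eq:htail}
ck^{-1/2}e^{-k}(k/x)^a\le|h_k(x)|\le Ck^{-1/2}(2/e)^k(k/x)^a,\qquad x\ge2k .
\end{equation}
The lemma is now clear for bounded $k$, so let $k$ be large. For
$l\le k$ we have
\begin{equation}\label{eq:conv}
h_k(x)=\sum_j(-1)^j\binom{k-l}jh_l(x-j).
\end{equation}
Since $2-d>1$, we have $\sum_{j\in\Z}|h_2(x-j)|\le C\omega(x)$. By
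\eqref{eq:conv} this gives $\sum_j|h_l(x-j)|\le C2^l\omega(x)$ for all
$l\ge2$. By \eqref{eq:htail}, the terms of this sum with $x-j\ge2l$
add up to at most $C$.

Take $l=\lceil\sqrt k\rceil$ in \eqref{eq:conv} and use the standard
bound $\binom Nj\le C2^NN^{-1/2}e^{-|j-N/2|/\sqrt N}$. Treating
$0<x-j<2l$ and $x-j\ge2l$ separately, we find for $0<x\le2k$ that
\begin{align}
|h_k(x)|&\le C2^kk^{-1/2}\bigl(\omega(x)e^{-|x-k/2|/\sqrt k}+2^{-l}\bigr)\notag\\
&\le C2^kk^{-1/2}\omega(x)e^{-|x-k/2|/(3\sqrt k)}.\label{eq:hbulk}
\end{align}
It remains to show that $\|h_k\|_\alpha\asymp2^kk^{-1/2+1/(2\alpha)}$.
The upper bound follows from \eqref{eq:htail} and \eqref{eq:hbulk}.
For the lower bound use \eqref{eq:conv} with $l=2$. For $u\in(0,1)$
and $v\in\R$, the de Moivre--Laplace theorem and dominated convergence
give
\[
2^{-k}\sqrt k\,\bigl|h_k(\lfloor k/2+v\sqrt k\rfloor+u)\bigr|
\to ce^{-2v^2}|\zeta(u)|,\qquad
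\zeta(u)=\sum_{j\ge0}(-1)^jh_2(u+j).
\]
The function $\zeta(u)-4u^d$ is Lipschitz on $(0,1)$, while $u^d$ is
not. So the continuous function $\zeta$ does not vanish identically.
Now apply Fatou's lemma to
\[
\|h_k\|_\alpha^\alpha=\sqrt k\int_\R\int_0^1
\bigl|h_k(\lfloor k/2+v\sqrt k\rfloor+u)\bigr|^\alpha\Di u\Di v .
\]
The bounds on $\tau$ follow from \eqref{eq:tail}, since
$\beta-1\asymp k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:allk}}

If $\|\varphi_n-\varphi\|\le\eps_0$, then
$\|\varphi_n-\varphi_\theta\|\ge2\eps_0$ on $\partial\Theta$, and the
minimum over $\bar\Theta$ is attained in $\Theta$. This is the middle
inequality in \eqref{eq:allk}. Statements (i)--(iii) follow from
\eqref{eq:allk} by comparing $k\log(n/k)$ with $n/\sqrt k$.

\paragraph{The upper bound.}
For the finitely many $k$ with $\beta<8$ it follows from
Theorem~\ref{thm:fixed}(i) with $m=1$. Let $\beta\ge8$, so that
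$a\ge4$. Put $c_0=\alpha/60$, $\delta=c_0\eps/8$ and $T=\delta n$. We
may assume that $T/k$ exceeds a large constant, since otherwise the
bound is trivial for large $C$.

Take $f=g\mathbf 1_{(0,T]}$ and $b=\infty$ in Lemma~\ref{lem:dev}. We
claim that
\begin{equation}\label{eq:V}
V(\lambda)\le C_0n\sqrt k\qquad\text{for}\quad
0\le\lambda\le\lambda_0=c_0\min\Bigl\{\frac1{\sqrt k},\
\frac\beta T\log\frac T{2k}\Bigr\}.
\end{equation}
Write $\ell=\ell_1+\ell_2$, where $\ell_1$ collects the indices with
$i-s\le2k$. Both terms vanish for $|s|>n$, and
$\ell^2e^{\lambda\ell}\le4\sum_{j=1}^2\ell_j^2e^{2\lambda\ell_j}$.

Put $v=Ck^{-1/(2\alpha)}\omega(-s)|y|$. By \eqref{eq:bulk},
\[
\ell_1\le1\wedge v+\int_\R1\wedge\bigl(ve^{-|x|/(3\sqrt k)}\bigr)\Di x
\le15\sqrt k\log(1+v).
\]
Hence $e^{2\lambda\ell_1}\le(1+v)^{\alpha/2}$, and a change of
variables gives
\[
\int\ell_1^2e^{2\lambda\ell_1}\nu(\mathrm dy)
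\le C\sqrt k\,\omega(-s)^\alpha\int_0^\infty
\frac{\log^2(1+v)\,(1+v)^{\alpha/2}}{v^{1+\alpha}}\Di v
\le C\sqrt k\,\omega(-s)^\alpha .
\]
For $\ell_2$ put $v=Ce^{-k}|y|$. We have $\ell_2\le T$, and by
\eqref{eq:tail},
\[
\ell_2\le\int_k^\infty1\wedge\bigl(v(k/x)^a\bigr)\Di x\le2k(v\wedge v^{1/a}).
\]
If $\ell_2\le2ek$, then $2\lambda\ell_2\le\sqrt k$. If $\ell_2>2ek$,
we use that $x^{-1}\log(x/(2k))$ decreases on $[2ek,\infty)$ to get
$2\lambda\ell_2\le\frac\beta2\log(\ell_2/(2k))\le\frac\alpha2\log v$.
As $2/a\le\alpha/4$, it follows that
\[
\int\ell_2^2e^{2\lambda\ell_2}\nu(\mathrm dy)
\le Ck^2e^{\sqrt k-\alpha k}\int_0^\infty
\frac{(v\wedge v^{1/a})^2(1+v)^{\alpha/2}}{v^{1+\alpha}}\Di v\le C .
\]
Integration over $|s|\le n$ proves \eqref{eq:V}.

Since $T/k$ is large, we have $\sqrt{V(0)}\le\eps n/4$ and
$\|\varphi_f-\varphi\|\le\eps/4$. Apply Lemma~\ref{lem:dev} with
$z=0$, $x=\eps n/4$ and $\lambda=\min\{\lambda_0,\eps/(8C_0\sqrt k)\}$.
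By the choice of $\delta$,
\[
\p\bigl(\|\Phi(U)-\varphi\|>3\eps/4\bigr)\le e^{-\lambda\eps n/8}
\le e^{-cn/\sqrt k}+(2k/T)^\beta .
\]
Finally, $Y_i-U_i$ is symmetric stable with scale $\tau(T)^{1/\alpha}$,
so $\p(|Y_i-U_i|>\eps/8)\le C\tau(T)$. By \eqref{eq:lip}, the event
$\|\varphi_n-\Phi(U)\|>\eps/4$ requires $|Y_i-U_i|>\eps/8$ for at
least $\eps n/8$ indices. By Markov's inequality its probability is at
most $C\tau(T)\le C(k/T)^{\beta-1}$. This proves the upper bound.

\paragraph{The lower bound.}
Let $A$ be the event that $|Y_i|\le M$ for at most $\eta n$ indices.
With $\dot\varphi_\theta=\partial_{\theta_1}\varphi_\theta<0$ we have
\[
\tfrac12\partial_{\theta_1}\|\varphi_n-\varphi_\theta\|^2
=\langle\varphi_\theta,\dot\varphi_\theta\rangle
-\frac1n\sum_{i=1}^n\int_0^\infty\cos(tY_i)\dot\varphi_\theta(t)w(t)\Di t .
\]
The first term is at most $-c$ on $\bar\Theta$. The functions
$\dot\varphi_\theta w$, $\theta\in\bar\Theta$, form a compact subset
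of $\mathcal L^1(\R_+)$, on which the Riemann--Lebesgue lemma holds
uniformly. We can therefore fix $M\ge1$ and $\eta\in(0,1)$,
independently of $n$ and $k$, such that on $A$ the derivative is
negative throughout $\Theta$. Then $p_{n,k}\ge\p(A)$.

Put $M'=4\alpha M/\eta$ and $S_i=\{(s,y):|yg(i-s)|>M'\}$. We use the
following observation twice. Let $S\subseteq S_i$ have the form
$\{|y|>y_0(s)\}$. Given $\Pi(S)\ge1$, select an atom in $S$ at random,
and condition on its time and on all other atoms. Then $yg(i-s)$ has a
symmetric Pareto density bounded by $\alpha/(2M')$. Hence
\begin{equation}\label{eq:anti}
\p\bigl(|Y_i|\le M\bigm|\Pi(S)\ge1\bigr)\le\eta/4 .
\end{equation}

First take $S=S_n\cap\{s\le-2k\}$. As $|g|$ is non-increasing on
$(k,\infty)$, this set is contained in every $S_i$. By \eqref{eq:anti}
and Markov's inequality, $\p(A\mid\Pi(S)\ge1)\ge3/4$. Since
$\mu(S)=c\tau(n+2k)$, Lemma~\ref{lem:kernel} gives
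$\p(A)\ge(ck/n)^{\beta-1}$.

Next let $S'=\bigcup_{i\le n}S_i$. By Lemma~\ref{lem:kernel} we have
$\max_i|g(i-s)|^\alpha\le Ck^{-1/2}\omega(-s)^\alpha$. For $s<-n$ the
maximum is attained at $i=1$. Therefore
\[
\mu(S')=C\int_\R\max_{i\le n}|g(i-s)|^\alpha\Di s\le Cn/\sqrt k .
\]
The number $\mu(S_i)=c_\alpha(M')^{-\alpha}$ is a constant. Choose
$R\ge1$ with $e^{-R\mu(S_i)}\le\eta/4$, and define
$\mathrm d\Q=R^{\Pi(S')}e^{-(R-1)\mu(S')}\Di\p$. Under $\Q$ the
intensity of $\Pi$ is multiplied by $R$ on $S'$, and \eqref{eq:anti}
remains valid with $S=S_i$. Thus $\Q(|Y_i|\le M)\le\eta/2$ and
$\Q(A)\ge1/2$. Also $\Q(\Pi(S')>4R\mu(S'))\le1/4$. We conclude that
\[
\p(A)\ge\tfrac14R^{-4R\mu(S')}\ge e^{-Cn/\sqrt k}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:subg}}

All constants are now uniform in $\xi\in\Xi$ and $t\ge0$. On $\Xi$ we
have $\min\beta>2$, and hence $a_0=k-\max\cD>1$. We may assume
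$n>2k$. Fix $r\in\{1,2\}$ and take $f=\sigma h_{k,r}$, so that
$U=\Delta^r$ and $\varphi_f=\varphi^r_\xi$.

We have $|f(x)|\le C\omega(x)$ for $x\le2k+1$, and $|f(x)|\le Cx^{-a}$
for larger $x$. Therefore $\ell=0$ for $s>n$, and
\begin{equation}\label{eq:infl}
\begin{aligned}
\ell(s,y)&\le C\bigl(1\wedge(\omega(-s)|y|)\bigr)+C\bigl(|y|\wedge|y|^{1/a}\bigr)
&&\text{for all }s,\\
\ell(s,y)&\le n\bigl(1\wedge(C|y||s|^{-a})\bigr)&&\text{for }s<-n .
\end{aligned}
\end{equation}
As $2/a<\alpha$, this gives $\int\ell^2\Di\mu\le Cn+Cn^{3-\beta}\le Cn$.
For $u>0$ take $b=\sqrt{n/u}$ and $\lambda=1/b$. Then
$B\le C\sqrt{nu}$ and $\lambda^2V(\lambda)\le Cu$. Lemma~\ref{lem:dev}
shows that for every $z\in\R^n$,
\begin{equation}\label{eq:two}
\p\bigl(|\Phi_t(U^b+z)-\varphi^r_\xi(t)\Phi_t(z)|>C_1(2+t)\sqrt{u/n}\bigr)
\le2e^{-u}.
\end{equation}
Condition on $Z^b$, replace $z$ by $Z^b-z$ and use $\Phi_t\le1$. This
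yields the one-sided bound
\begin{equation}\label{eq:one}
\p\bigl(\Phi_t(U-z)>\varphi^r_\xi(t)+C_1(2+t)\sqrt{u/n}\bigr)\le2e^{-u},
\qquad z\in\R^n,\ u>0 .
\end{equation}
The next two lemmas show that there are few cheap configurations, and
that the true large jumps form one of them.

\begin{lemma}\label{lem:net}
For $u\ge1$ there is a set of at most $e^{C_2u}$ vectors such that
each $z^r(\bx)$ with $\kappa(\bx)\le u$ is within $|\cdot|_*$-distance
$C_2u$ of one of them.
\end{lemma}

\begin{proof}
We round each point $(s,y,d')$ of $\bx$ in three steps. Each step
changes its trace by at most $C$ in $|\cdot|_*$. The boundedly many
indices with $-1<i-s\le2k+2$ contribute at most $1$ each, so only the
others need attention.

First round $y$ towards zero to an integer $y'$, and put $p=1+|y'|$.
The change is bounded because $a_0>1$. Next let
$l=\lceil1/(a_0-1)\rceil$ and move $s$ to the nearest point of
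$[-p^l,n]$. Points with $s\ge n$ have zero trace, and those with
$s\le-p^l$ have a trace of size at most $C+Cp^{1-l(a_0-1)}\le C$.
Finally round $s$ to $p^{-1}\Z$, and round $d'$ to a fixed
$p^{-1}$-net of $\cD$ with at most $Cp$ elements. Here the change is
bounded because, by \eqref{eq:spline}, the derivatives of
$h^{d'}_{k,r}(x)$ in $x$ and $d'$ are at most $Cx^{-a_0}\log x$ in
absolute value for $x\ge2k+1$. The total error is at most $CN\le Cu$.

There are at most $Cnp^{l+2}$ rounded points with a given $p$. So the
sum of $p^{-l-4}$ over all rounded points is at most $Cn$. Fix $N\ge1$
with $N\le n$ and $N\log(en/N)\le u$, and give each rounded point the
weight $\frac N{2n}p^{-l-4}\le\frac12$. The sum, over all finite
multisets of rounded points, of the product of the weights is
\[
\prod\Bigl(1-\frac N{2n}p^{-l-4}\Bigr)^{-1}\le e^{CN}.
\]
Our multisets satisfy $\sum_j\log p_j\le u$, so each has weight at
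least $(N/(2n))^Ne^{-(l+4)u}$. Their number is thus at most
$(2n/N)^Ne^{CN+(l+4)u}\le e^{Cu}$. Summing over $N\le u$ finishes the
proof.
\end{proof}

\begin{lemma}\label{lem:cost}
There are $c_3,C_3>0$ with the following property. Let
$1\le u\le c_3n$ and $b=\sqrt{n/u}$. With probability at least
$1-e^{-u}$ there is a configuration $\bx$ with $z^r(\bx)=Z^b$ and
$\kappa(\bx)\le C_3u$. Moreover, $\mu(\ell>\sqrt n)\to0$.
\end{lemma}

\begin{proof}
For small $c_3$ the level $b$ is large. By \eqref{eq:infl}, on
$\{\ell>b\}$ we then have $|y|\ge cb^a\ge1$, and also
$|y|\ge cb|s|^a/n$ if $s<-n$. Put $\vartheta=\alpha-2/a$, which is
bounded away from zero on $\Xi$. Since
$\int_{|y|>x}|y|^\vartheta\nu(\mathrm dy)\le Cx^{-2/a}$, we get
\begin{equation}\label{eq:moment}
\int_{\{\ell>b\}}|y|^\vartheta\Di\mu
\le Cnb^{-2}+C(n/b)^{2/a}\int_n^\infty s^{-2}\Di s\le Cnb^{-2}=Cu,
\end{equation}
where we used $b\le n$ and $a>1$. For $u=1$ this gives
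$\mu(\ell>\sqrt n)\le Cn^{-a\vartheta/2}\to0$.

Let $\bx$ consist of the points $(s,\sigma y,d)$, where $(s,y)$ runs
over the $N$ atoms of $\Pi$ in $\{\ell>b\}$. Its trace is $Z^b$. Let
$S=\sum\log(1+\sigma|y|)$, summed over these atoms. Campbell's formula
and \eqref{eq:moment} give $\E e^{\vartheta S}\le e^{Cu}$. So
$S\le Cu$ with probability at least $1-e^{-u}$. If $c_3$ is small,
every term of $S$ is at least $\frac14\log(n/u)$. On this event we
therefore have $N\log(n/u)\le Cu$. Hence $N\le n$ for small $c_3$, and
\[
N\log(en/N)=N\log(n/u)+N\log(eu/N)\le Cu+u . \qedhere
\]
\end{proof}

\paragraph{Proof of (i).}
Let $u>0$. For each integer $j\ge1$ apply \eqref{eq:one}, with
$u+(C_2+1)j$ in place of $u$, to all vectors given by
Lemma~\ref{lem:net} at level $j$. The exceptional probabilities add up
to at most $2e^{-u}$. For a configuration $\bx$ use the level
$j=\lfloor\kappa(\bx)\rfloor+1$. By \eqref{eq:lip} the approximation
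changes $\Phi_t$ by at most
$(2+t)\min(1,C_2j/n)\le(2+t)\sqrt{C_2j/n}$. So with probability at
least $1-2e^{-u}$,
\begin{equation}\label{eq:all}
\Phi_t(U-z^r(\bx))\le\varphi^r_\xi(t)
+C_4(2+t)\frac{\sqrt{\kappa(\bx)}+\sqrt{u+1}}{\sqrt n}
\qquad\text{for all }\bx .
\end{equation}
Set $K_0=2C_4$. For $K\ge K_0$, inequality \eqref{eq:all} implies
$\tilde\varphi^r_n(t)\le\varphi^r_\xi(t)+C_4(2+t)\sqrt{(u+1)/n}$.

For the opposite bound let $1\le u\le c_3n$. Insert the configuration
of Lemma~\ref{lem:cost} into \eqref{eq:corrected}, and use
\eqref{eq:two} with $z=0$. With probability at least $1-3e^{-u}$,
\[
\tilde\varphi^r_n(t)\ge\Phi_t(U^b)-K(2+t)\sqrt{C_3u/n}
\ge\varphi^r_\xi(t)-C(2+t)\sqrt{u/n}.
\]
For $u>c_3n$ the resulting bound holds surely, after enlarging $C$,
because $\tilde\varphi^r_n\ge-1$. Together the two bounds give
\begin{equation}\label{eq:psi2}
\E\exp\Bigl(cn\,\frac{(\tilde\varphi^r_n(t)-\varphi^r_\xi(t))^2}{(2+t)^2}\Bigr)\le C .
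\end{equation}
Jensen's inequality for the probability measure $(2+t)^2w(t)\Di t$
yields $\E\exp(cn\|\tilde\varphi^r_n-\varphi^r_\xi\|^2)\le C$. By the
definition of $\tilde\xi_n$ we have
$\sum_r\|\varphi^r_{\tilde\xi_n}-\varphi^r_\xi\|^2
\le4\sum_r\|\tilde\varphi^r_n-\varphi^r_\xi\|^2$. So it remains to
prove that
\[
|\xi'-\xi|\le C\sum_{r=1}^2\|\varphi^r_{\xi'}-\varphi^r_\xi\|,
\qquad\xi,\xi'\in\Xi .
\]

The map $\theta\mapsto\varphi_\theta\in\cH$ is injective and $C^1$
with injective derivative, so it is bi-Lipschitz on compact sets. The
right side therefore controls the differences in $\alpha$, $\rho$ and
$2^H\rho$, and hence in $H$. To control $\sigma=\rho/\|h_k\|_\alpha$ we
check that $\|h_k\|_\alpha$ is locally Lipschitz in $(\alpha,d)$.
Every parameter has $\alpha>1$ or $d<0$.

For $\alpha>1$ we can differentiate $\int|h_k|^\alpha$ under the
integral sign. For $d<0$ put $P_{k,l}(v)=\sum_{j\le l}\binom kj(-v)^j$.
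The recursion $P_{k,l}=(1-v)P_{k-1,l-1}+\binom{k-1}l(-v)^l$ shows that
$(-1)^lP_{k,l}(v)>0$ for $v>1$ and $0\le l\le k$. For non-integer
$x>0$ and $l=k\wedge\lfloor x\rfloor$ we thus have
\[
\Gamma(-d)|h_k(x)|=\int_0^\infty v^{-d-1}e^{-vx}|P_{k,l}(e^v)|\Di v,
\]
which is log-convex in $d$. Hence $\alpha\log(\Gamma(-d)|h_k(x)|)$ is
convex in the variables $(\alpha,\alpha d)$, being the perspective of
a convex function. It follows that
$\Gamma(-d)^\alpha\|h_k\|^\alpha_\alpha$ is a finite convex function
of these variables, and so is locally Lipschitz.

\paragraph{Proof of (ii).}
A non-empty configuration has $\kappa(\bx)\ge\log n$. Take
$u+1=\frac14\log n$ in \eqref{eq:all}. With probability tending to
one, every non-empty configuration gives a value of at most
$\varphi^r_\xi(t)-\frac12C_4(2+t)\sqrt{(\log n)/n}$ in
\eqref{eq:corrected}. The empty one gives $\Phi_t(U)$, which has mean
$\varphi^r_\xi(t)$ and, by Lemma~\ref{lem:dev} with $b=\infty$,
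variance at most $C(2+t)^2/n$. Hence
\[
\pi_n:=\sup_{t\ge0}\p\bigl(\tilde\varphi^r_n(t)\ne\Phi_t(U)\bigr)\to0 .
\]
Let $b=\sqrt n$. Then $\p(U=U^b)\to1$ by Lemma~\ref{lem:cost}.
Lemma~\ref{lem:dev} with $\lambda=1/b$ shows that
$\sqrt n(\Phi_t(U^b)-\varphi^r_\xi(t))/(2+t)$ has bounded fourth
moments. With \eqref{eq:psi2} and the Cauchy--Schwarz inequality we
obtain
$\E[n\|\tilde\varphi^r_n-\Phi(U)\|^2\mathbf 1_{\{U=U^b\}}]\le C\sqrt{\pi_n}$,
which proves (ii).

\paragraph{Proof of (iii).}
Symmetric stable vectors are mixtures of centred Gaussian vectors
\cite[Section~3.11]{ST}. The observations thus have the law of
$A(\sigma G)$, where $G$ is standard normal in $\R^{n+2k}$ and $A$ is
an independent random matrix whose law does not depend on $\sigma$.
The Kullback--Leibler divergence $I$ of their law under $\xi$ from
that under $\xi'$ is therefore at most the divergence of $\sigma G$
from $(\sigma+2\eps)G$. With $x=\log(1+2\eps/\sigma)$ this gives
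\[
I\le(n+2k)\bigl(x+\tfrac12(e^{-2x}-1)\bigr)\le4(n+2k)\eps^2/\sigma^2 .
\]
The two error probabilities of any test add up to at least
$\frac12e^{-I}$, see \cite[Lemma~2.6]{Tsy}. Apply this to the test
which rejects $\xi$ when $|\hat\xi-\xi|\ge\eps$. \qed

\end{document}
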